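# Inertial dynamic algorithm with smoothing for tame convex optimization: fast convergence without a decay condition on the smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial dynamic algorithm of Qu and Bian, in which a nonsmooth convex function is replaced by a smoothing function with a vanishing parameter $\mu(t)$. Its convergence theory assumes $\int^\infty t\mu(t)\,dt<\infty$. We show that this condition is necessary in the class of all smoothing functions, and we remove it when the data are definable in an o-minimal structure on $\mathbb R^n$. If $\mu$ has decay exponent $p\in[0,\infty]$ and $\alpha>\min\{3,2+p/2\}$, then every bounded trajectory converges to a minimizer, however slowly $\mu$ vanishes. It also approaches the minimum of the smoothed problem at the rate $o(t^{-2})$, so the objective error is $O(\mu(t))+o(t^{-2})$. For $0<p<\infty$ the threshold on $\alpha$ is sharp for the $o(t^{-2})$ estimate, and we find the optimal exponent below it. The convergence results persist under perturbations.

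## 1 Introduction

We work in a real Hilbert space $\mathcal H$ and consider the problem
$$\min_{x\in\mathcal H}f(x),\tag{1.1}$$
where $f$ is continuous, convex and possibly nonsmooth, and $S:=\operatorname{argmin}f\neq\emptyset$. Qu and Bian [19] proposed to solve (1.1) by the dynamic algorithm
$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla_x\tilde f(x(t),\mu(t))=0,\qquad t\ge t_0>0.\tag{1.2}$$
Here $\alpha>0$ and $\tilde f$ is a smoothing function of $f$. The function $\mu$ is a *schedule*: it is positive, $C^1$ and nonincreasing, and it tends to $0$. Their analysis rests on the hypothesis
$$(H_1):\qquad\int_{t_0}^\infty t\mu(t)\,dt<\infty .$$
Our purpose is to determine what happens without it.

### 1.1 Dynamic algorithms for a fixed smooth function

Suppose first that the potential in (1.2) is a fixed smooth convex function. Su, Boyd and Candès [20] proved the rate $O(t^{-2})$ for $\alpha\ge3$. For $\alpha>3$, weak convergence of the trajectories is due to Attouch, Chbani, Peypouquet and Redont [5], and the rate $o(t^{-2})$ to May [16]. For $\alpha<3$ the rate is $O(t^{-2\alpha/3})$ [2, 6].

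Jang and Ryu [13] recently proved convergence of the trajectories at $\alpha=3$; see also Boţ, Fadili and Nguyen [10]. Morteza [17] showed that it can fail for every $\alpha<3$, even when $S$ is a segment in the plane. Definable potentials with constant damping were studied in [8].

### 1.2 Smoothing methods

Accelerated smoothing goes back to Nesterov [18]. Discrete methods with a decreasing parameter include those of Tran-Dinh [21] and of Bian and Wu [9]. In continuous time, Attouch and Cabot [3] used the Moreau envelope, whose minimizers do not depend on the parameter.

For general smoothing functions, Qu and Bian [19, Theorems 3.1 and 3.2] proved under $(H_1)$ that $f(x(t))-\min f=O(t^{-2})$ if $\alpha\ge3$. For $\alpha>3$ they obtained $o(t^{-2})$ and weak convergence to a minimizer. Adly, Maulén and Vilches [1] extended these conclusions to dual-penalty smoothings with locally Lipschitz gradients, again under $(H_1)$. This hypothesis excludes $\mu(t)=t^{-p}$ for all $p\le2$. It therefore forces the Lipschitz bound $L/\mu(t)$ of the gradient to grow faster than $t^2$.

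Put
$$p:=\limsup_{t\to\infty}\frac{\ln(1/\mu(t))}{\ln t},\qquad \alpha_*:=\min\Big\{3,\,2+\frac p2\Big\},\qquad \gamma_*:=\max\Big\{\frac{2\alpha}3,\,\alpha-\frac p2\Big\}.$$
Thus $p\in[0,\infty]$, and $\gamma_*>2$ exactly when $\alpha>\alpha_*$. We prove the following.

- Let $\mathcal H=\mathbb R^n$, let $\tilde f$ and $\mu$ be definable, and let $\alpha>\alpha_*$. Every bounded trajectory converges to a minimizer. The error in the smoothed problem is $o(t^{-2})$, and $f(x(t))-\min f=O(\mu(t))+o(t^{-2})$. No decay rate is required of $\mu$. All trajectories are bounded if $S$ is bounded.
- In the same setting with $\alpha\le\alpha_*$, the smoothed error is $O(t^{-\gamma})$ for every $\gamma<\gamma_*$. The exponent $\gamma_*$, and hence the threshold $\alpha_*$, is optimal for each schedule $t^{-p}$.
- In the full generality of [19], $(H_1)$ is necessary as well as sufficient, both for the rate and for convergence. Removing it therefore requires some restriction on the data.

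The energy functions of [1, 19] compare $x(t)$ with a fixed minimizer, which produces an error of order $t\mu(t)$. We instead normalize the sublevel sets of $\tilde f(\cdot,\mu(t))$ by ellipsoids and show that they move by affine maps, up to an integrable error. The velocity field of this motion serves as the multiplier in the energy estimate.

Two earlier ideas enter the proof. Estimating a definable family along a curve of worst points is the method of Kurdyka [15]. Comparison curves of finite length were used for first-order flows by Baillon and Cominetti [7]; see also [4].

Section 2 collects the tools. Section 3 proves the rates and the convergence of trajectories, and Section 4 treats perturbations. Section 5 shows that the results are sharp.

## 2 Preliminaries

We write $[a]_+=\max\{a,0\}$ and denote the closed unit ball by $\mathbb B$. Matrices carry the operator norm.

### 2.1 Smooth approximation

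We use the class of [19, Definition 2.1].

**Definition 2.1.** A function $\tilde f:\mathcal H\times(0,\infty)\to\mathbb R$ is a *smoothing function* of $f$ if, for some $\kappa,L>0$:

1. $\tilde f(\cdot,\mu)$ is convex and $C^1$, $\tilde f(x,\cdot)$ is $C^1$, and $\nabla_x\tilde f(x,\cdot)$ is continuous;
2. $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$;
3. $|\partial_\mu\tilde f|\le\kappa$;
4. $\nabla_x\tilde f(\cdot,\mu)$ is Lipschitz with constant $L/\mu$.

These conditions give
$$|\tilde f(x,\mu)-f(x)|\le\kappa\mu.\tag{2.1}$$
They also make $\nabla_x\tilde f$ jointly continuous. Hence $\tilde f$ is differentiable and locally Lipschitz in $(x,\mu)$.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. In Sections 3 and 4 we replace $(H_1)$ by

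$$(H_{\rm def}):\qquad \mathcal H=\mathbb R^n,\ \text{ and $\tilde f$ and $\mu$ are definable in one o-minimal structure.}$$

By Wilkie's theorem [22], there is such a structure in which $\exp$ is definable. So $(H_{\rm def})$ covers the Huber function, $\sqrt{x^2+\mu^2}$, $\mu\ln(1+e^{x/\mu})$, log-sum-exp, and Nesterov's smoothing with semialgebraic data. It is preserved by finite sums and affine substitutions. Admissible schedules include $t^{-p}(\ln t)^q$ with $p>0$, and $1/\ln\ln t$, for large $t_0$.

### 2.2 Preliminary results

**Lemma 2.1** ([11, 12]). *In an o-minimal structure the following hold.*

1. *Sets described by first-order formulas in definable data are definable. In particular, so are partial derivatives, suprema and infima of definable functions.*
2. *A definable function on a half-line is eventually $C^2$, monotone and of constant sign.*
3. *Every definable family of nonempty sets has a definable selection.*
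4. *If $\varphi(c,t)$ is definable, there is an $N$ such that, for each $c$, the domain of $\varphi(c,\cdot)$ splits into at most $N$ points and intervals of monotonicity. So if $\varphi$ is bounded, the total variation of $\varphi(c,\cdot)$ is bounded uniformly in $c$.*

We call a function $\eta\ge0$ on a half-line *negligible* if it is definable and $\int^\infty\eta(t)\,dt/t<\infty$.

**Lemma 2.2.**

1. *A negligible function tends to $0$.*
2. *If $\varphi$ is a bounded definable map, then $t\|\dot\varphi\|$ and $t^2\|\ddot\varphi\|$ are negligible.*
3. *If $\varphi$ is definable and bounded below by a positive constant, then $[-t\dot\varphi/\varphi]_+$ is negligible.*

*Proof.* A negligible function has a limit in $[0,\infty]$, and this limit must be $0$.

In (2), the components of $\varphi$ are bounded and eventually monotone, so $\|\dot\varphi\|$ is integrable. By (1), $t\dot\varphi$ is eventually bounded. The same argument applied to $t\dot\varphi$ gives the claim on $\ddot\varphi$.

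In (3), either $\varphi$ is eventually nondecreasing, or $\ln\varphi$ eventually decreases to a finite limit. ∎

**Lemma 2.3** (John [14]). *Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. There are $a\in\mathbb R^n$, an orthogonal matrix $U$ and numbers $w_i>0$ such that $A=U\operatorname{diag}(w_i)$ satisfies*
$$a+A\mathbb B\subset K\subset a+nA\mathbb B .$$

### 2.3 Existence and boundedness of solutions

For later use we include a perturbation:
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla_x\tilde f(x(t),\mu(t))=g(t),\qquad g\text{ continuous},\quad\int_{t_0}^\infty t\|g(t)\|\,dt<\infty.\tag{2.2}$$

**Proposition 2.1.** *For all initial data, (2.2) has a unique global $C^2$ solution, and $\dot x$ is bounded. If $\mathcal H=\mathbb R^n$ and $S$ is bounded, then $x$ is bounded.*

*Proof.* The vector field is continuous and globally Lipschitz in $(x,\dot x)$, with a constant that is locally bounded in $t$. This gives existence and uniqueness. By (2.1),
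$$W:=\tfrac12\|\dot x\|^2+\tilde f(x,\mu)+\kappa\mu-\min f\ \ge\ \tfrac12\|\dot x\|^2+f(x)-\min f .$$
Since $(\partial_\mu\tilde f+\kappa)\dot\mu\le0$, we have $\dot W\le\|g\|\sqrt{2W}$, so $W$ is bounded. Finally, a convex function on $\mathbb R^n$ with a nonempty bounded set of minimizers is coercive. ∎

## 3 Convergence of dynamic algorithm (1.2)

In this section $(H_{\rm def})$ holds and $x$ is a bounded trajectory of (1.2). Fix any closed ball $\mathcal C$ that contains the trajectory and meets $S$. The *smoothed error* is
$$\Delta(t):=\tilde f(x(t),\mu(t))-\min_{\mathcal C}\tilde f(\cdot,\mu(t))\ge0 .$$
If $S$ is bounded and $\mathcal C$ is large, this minimum is the minimum over $\mathbb R^n$. In all cases (2.1) gives
$$f(x(t))-\min f\le2\kappa\mu(t)+\Delta(t).\tag{3.1}$$

### 3.1 Motion of the sublevel sets

Let $F(t,\xi):=\tilde f(\xi,\mu(t))+\operatorname{dist}(\xi,\mathcal C)^2$. The added term and its gradient vanish along the trajectory. Moreover, $F(t,\cdot)$ differs by at most $\kappa\mu(t_0)$ from the coercive function $f+\operatorname{dist}(\cdot,\mathcal C)^2$. So there is a bounded definable curve $\bar x(t)\in\operatorname{argmin}F(t,\cdot)$. It is $C^2$ on $[t_1,\infty)$ for some $t_1>\max\{1,t_0\}$. Set
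$$G(t,\xi):=F(t,\bar x(t)+\xi)-F(t,\bar x(t)),\qquad y:=x-\bar x,\qquad E(t):=\tfrac12\|\dot y(t)\|^2+G(t,y(t)).$$

The function $G$ is definable, differentiable, locally Lipschitz, and convex in $\xi$. We write $\nabla G$ for its gradient in $\xi$. Since $0$ minimizes $G(t,\cdot)$ with value $0$,
$$0\le G(t,\xi)\le\langle\nabla G(t,\xi),\xi\rangle.\tag{3.2}$$
With $r:=-\ddot{\bar x}-\frac\alpha t\dot{\bar x}$, Lemma 2.2 yields
$$\ddot y+\frac\alpha t\dot y+\nabla G(t,y)=r(t),\qquad\int_{t_1}^\infty t\|r(t)\|\,dt<\infty.\tag{3.3}$$
By Proposition 2.1, $E$ is bounded. Also
$$\Delta+\|\dot x\|^2\le4E+2\|\dot{\bar x}\|^2,\qquad t\|\dot{\bar x}\|\to0,\qquad\int_{t_1}^\infty t\|\dot{\bar x}\|^2dt<\infty.\tag{3.4}$$
It therefore suffices to estimate $E$.

In Lemmas 3.1–3.4 we fix $B\ge1$ and rational numbers $0\le\gamma_0\le\gamma\le2$. We also fix one of the two choices
$$\sigma=0,\qquad\text{or}\qquad\sigma=\frac{\gamma_0-p'}2\ \text{ with $p'>p$ rational}.\tag{3.5}$$
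The second choice is available when $p<\infty$. Put
$$\rho:=\gamma-\sigma\ge0,\qquad I(t):=[t^{-\gamma},Bt^{-\gamma_0}],\qquad K(t,b):=\{\xi:G(t,\xi)\le b\}.$$

**Lemma 3.1.** *There are $c_0,R>0$ such that, for all large $t$ and all $b\in I(t)$,*
$$c_0\,b\,t^\sigma\,\mathbb B\subset K(t,b)\subset R\,\mathbb B .$$

*Proof.* The second inclusion holds because $b\le B$ and $G$ is coercive uniformly in $t$.

Choose $\ell\ge B$ with $G\le\ell$ on $[t_1,\infty)\times\mathbb B$. By convexity, $G(t,\xi)\le\ell\|\xi\|$ on $\mathbb B$. Thus $(b/\ell)\mathbb B\subset K(t,b)$, which settles the first choice in (3.5).

With $L_1:=L+2\mu(t_0)$ we also have $G(t,\xi)\le L_1\|\xi\|^2/(2\mu(t))$. For large $t$ we have $\mu(t)\ge t^{-p'}$. Hence $K(t,b)$ contains the ball about $0$ of radius
$$b\sqrt{\frac{2\mu(t)}{L_1b}}\ \ge\ \sqrt{\frac2{L_1B}}\;b\,t^{(\gamma_0-p')/2}.$$
This settles the second choice. ∎

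**Definition 3.1.** Let $\varepsilon\ge0$. A triple $(Q,k,\theta)\in\mathbb R^{n\times n}\times\mathbb R^n\times[0,3]$ is an *$\varepsilon$-multiplier at $(t,b)$* if $\|Q\|\le\rho+\varepsilon$ and, for all $\xi\in K(t,b)$,
$$\|Q\xi+k-\theta\xi\|\le\varepsilon,\tag{3.6}$$
$$t\,\partial_tG(t,\xi)+\gamma G(t,\xi)\le\langle\nabla G(t,\xi),Q\xi+k\rangle+\varepsilon b.\tag{3.7}$$

Taking $\xi=0$ in (3.6) gives $\|k\|\le\varepsilon$. We first construct multipliers along one curve of levels.

**Lemma 3.2.** *Let $t\mapsto b(t)\in I(t)$ be definable. There are a negligible function $\varepsilon$ and a definable map $t\mapsto(Q,k,\theta)$ whose value is an $\varepsilon(t)$-multiplier at $(t,b(t))$ for all large $t$. If $b(t)=Bt^{-\gamma}$, one can take $\theta=0$.*

*Proof.* All statements below concern large $t$.

**Step 1: normalization.** Apply Lemma 2.3 to $K(t,b(t))$, and select $a(t)$, $U(t)$ and $w_i(t)$ definably. By Lemma 3.1,
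$$\|a\|\le R,\qquad \frac{c_0}n\,b\,t^\sigma\le w_i\le R.\tag{3.8}$$
Define
$$\Gamma(t,u):=\frac{G(t,a(t)+A(t)u)}{b(t)},\qquad\hat K(t):=\{u:\Gamma(t,u)\le1\}.$$
Then $\mathbb B\subset\hat K(t)\subset n\mathbb B$. For $v\in\mathbb B$, convexity and $\Gamma\ge0$ give
$$1\ge\Gamma(t,v)\ge\langle\nabla\Gamma(t,u),v-u\rangle .$$
Maximizing over $v$, we obtain
$$\|\nabla\Gamma(t,u)\|\le1+\langle\nabla\Gamma(t,u),u\rangle.\tag{3.9}$$

**Step 2: the normalized function is almost stationary.** Let
$$\eta(t):=\sup_{u\in\hat K(t)}\frac{t\,|\partial_t\Gamma(t,u)|}{1+\|\nabla\Gamma(t,u)\|}.$$
This function is definable, and it is finite because $\Gamma$ is locally Lipschitz. Select a definable $u(t)\in\hat K(t)$ at which the quotient is at least $\eta(t)/2$. Put $\varphi(t):=\Gamma(t,u(t))\in[0,1]$.

Along this curve, $\partial_t\Gamma=\dot\varphi-\langle\nabla\Gamma,\dot u\rangle$. Hence
$$\eta\le2t(|\dot\varphi|+\|\dot u\|).$$
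Both $\varphi$ and $u$ are bounded and definable, so $\eta$ is negligible. By (3.9),
$$t\,\partial_t\Gamma(t,u)\le\eta(t)\big(2+\langle\nabla\Gamma(t,u),u\rangle\big)\qquad\text{for all }u\in\hat K(t).\tag{3.10}$$

**Step 3: the multiplier.** Put $e:=-t\dot b/b$. For $\xi=a+Au$ we have
$$b\,t\,\partial_t\Gamma=t\,\partial_tG+eG+\langle\nabla G,t\dot a+t\dot Au\rangle,\qquad b\langle\nabla\Gamma,u\rangle=\langle\nabla G,Au\rangle .$$
So (3.10) says that, on $K(t,b(t))$,
$$t\,\partial_tG+eG\le\langle\nabla G,Z(\xi)\rangle+2\eta b,\qquad Z(\xi):=-t\dot a+(\eta A-t\dot A)A^{-1}(\xi-a).$$

Let $\theta:=[\gamma-e]_+$, and define $Q$ and $k$ by $Q\xi+k=Z(\xi)+\theta\xi$. By (3.2), $(\gamma-e)G\le\theta\langle\nabla G,\xi\rangle$. Thus (3.7) holds whenever $\varepsilon\ge2\eta$.

On $K(t,b(t))$ we also have
$$\|Z(\xi)\|\le t\|\dot a\|+n\big(\eta\|A\|+t\|\dot A\|\big).$$
The right side is negligible, since $a$ and $A$ are bounded and definable. This gives (3.6).

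**Step 4: the norm of $Q$.** Put $q_i:=-t\dot w_i/w_i$. Then
$$Q=U\operatorname{diag}(\theta+q_i)U^{\top}+\eta\,\mathrm{Id}-t\dot UU^{\top},$$
and the last two terms have negligible norm. By (3.8) and $b\in I(t)$, the four functions
$$t^\gamma b,\qquad \frac1b,\qquad\frac{w_i}{b\,t^\sigma},\qquad\frac1{w_i}$$
are bounded below by positive constants. Lemma 2.2(3) shows, respectively, that
$$[e-\gamma]_+,\qquad[-e]_+,\qquad[q_i-e+\sigma]_+,\qquad[-q_i]_+$$
are negligible. Since $\theta=\gamma-e+[e-\gamma]_+$, we have
$$-[-q_i]_+\ \le\ \theta+q_i\ \le\ \rho+[e-\gamma]_++[q_i-e+\sigma]_+ .$$
So $\|Q\|$ exceeds $\rho$ by at most a negligible function. Also $\theta\le\gamma+[-e]_+\le3$ for large $t$.

Take for $\varepsilon$ the sum of the negligible errors above. If $b=Bt^{-\gamma}$, then $e=\gamma$ and $\theta=0$. ∎

The energy $E$ need not be definable, so we need multipliers at all levels at once.

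**Lemma 3.3.** *There are $T\ge t_1$, a negligible function $\varepsilon\le1$, and a bounded definable map $(t,b)\mapsto(Q,k,\theta)$ whose value is an $\varepsilon(t)$-multiplier at $(t,b)$ for all $t\ge T$ and all $b\in I(t)$.*

*Proof.* Let $\varepsilon_0(t,b)$ be the least $\varepsilon\ge0$ for which an $\varepsilon$-multiplier at $(t,b)$ exists. The zero triple is one for large $\varepsilon$, and the minimum is attained by compactness. By Lemma 2.1(1), $\varepsilon_0$ is definable. Put
$$\varepsilon(t):=\min\Big\{1,\ \sup_{b\in I(t)}\varepsilon_0(t,b)\Big\}.$$
Select a definable $b(t)\in I(t)$ with $\varepsilon_0(t,b(t))\ge\varepsilon(t)/2$. Lemma 3.2, applied to this curve, shows that $\varepsilon$ is negligible.

In particular $\varepsilon(t)<1$ for large $t$, and then $\varepsilon_0(t,b)\le\varepsilon(t)$ for every $b\in I(t)$. Now select the multipliers definably. They satisfy $\|Q\|\le\rho+1$, $\|k\|\le1$ and $\theta\le3$. ∎

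### 3.2 Convergence rate on objective values

**Lemma 3.4.** *Let $s<t$ be large and let $c\ge1$. Suppose that for each $\tau\in[s,t]$ we are given a level $b(\tau)\in I(\tau)$ with*
$$E(\tau)\le b(\tau)\le c\,\tau^{-\gamma},$$
*and an $\varepsilon(\tau)$-multiplier $(Q,k,\theta)(\tau)$ at $(\tau,b(\tau))$, where $\varepsilon\le1$ is measurable. Let $\Lambda<\infty$ be the sum of the total variations of $Q$, $k$ and $\theta$ on $[s,t]$, and let $\Theta:=\sup_{[s,t]}(\theta+\varepsilon)$. Then*
$$
\begin{aligned}
&t^\gamma E(t)-s^\gamma E(s)+\Big(\alpha-\rho-\frac\gamma2\Big)\int_s^t\tau^{\gamma-1}\|\dot y\|^2d\tau\\
&\qquad\le3c\int_s^t\frac\varepsilon\tau\,d\tau+C\sqrt c\,\Big(\Lambda+\Theta+\int_s^t\Big(\frac\varepsilon\tau+\tau\|r\|\Big)d\tau\Big),
\end{aligned}\tag{3.11}
$$
*where $C$ depends only on $\alpha$ and $R$.*

*Proof.* Put $\pi:=\tau^{\gamma-1}\dot y$ and $V:=Qy+k$. We have $y(\tau)\in K(\tau,b(\tau))$, $\gamma\le2$ and $\tau\ge1$. Therefore
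$$\|y\|\le R,\qquad\|\pi\|\le\sqrt{2c},\qquad\tau^{\gamma-1}\|\dot y\|^2\le\frac{2c}\tau,\qquad\|V\|\le(R+1)\Theta\le4(R+1).$$
By (3.3) and (3.7),
$$
\begin{aligned}
\frac d{d\tau}(\tau^\gamma E)&=\tau^{\gamma-1}\Big[\Big(\frac\gamma2-\alpha\Big)\|\dot y\|^2+\gamma G+\tau\,\partial_tG\Big]+\tau\langle r,\pi\rangle\\
&\le\Big(\frac\gamma2-\alpha\Big)\tau^{\gamma-1}\|\dot y\|^2+\langle\tau^{\gamma-1}\nabla G,V\rangle+\frac{c\,\varepsilon}\tau+\sqrt{2c}\,\tau\|r\|.
\end{aligned}\tag{3.12}
$$
Equation (3.3) also gives
$$\tau^{\gamma-1}\nabla G=\tau^{\gamma-1}r-\dot\pi-(\alpha+1-\gamma)\frac\pi\tau .$$
We pair each of these three terms with $V$ and integrate over $[s,t]$.

(1) The first term contributes at most $4(R+1)\int_s^t\tau\|r\|\,d\tau$.

(2) For the second, integrate by parts in the Stieltjes sense, using $dV=Q\dot y\,d\tau+(dQ)y+dk$. Since $\|Q\|\le\rho+\varepsilon$,
$$-\int_s^t\langle\dot\pi,V\rangle\,d\tau\le\sqrt{2c}\,(R+1)(2\Theta+\Lambda)+\rho\int_s^t\tau^{\gamma-1}\|\dot y\|^2d\tau+2c\int_s^t\frac\varepsilon\tau\,d\tau .$$

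(3) For the third, (3.6) gives
$$\Big|\int_s^t\frac{\langle\pi,V\rangle}\tau\,d\tau\Big|\le\Big|\int_s^t\theta\,\tau^{\gamma-2}\frac d{d\tau}\frac{\|y\|^2}2\,d\tau\Big|+\sqrt{2c}\int_s^t\frac\varepsilon\tau\,d\tau .$$
The function $\theta\tau^{\gamma-2}$ is bounded by $\Theta$ and has variation at most $\Lambda+\Theta$. So integration by parts bounds the first integral on the right by $R^2(3\Theta+\Lambda)/2$.

Integrating (3.12) and inserting these bounds proves (3.11). ∎

**Lemma 3.5.** *Suppose that $\alpha>1$, that $t\dot y$ is bounded, and that $\int^\infty t\|\dot y\|^2dt<\infty$. Let $z$ be a bounded definable curve with $\int^\infty tG(t,z(t))\,dt<\infty$. Then $\int^\infty tG(t,y(t))\,dt<\infty$, and $\lim_{t\to\infty}\|y(t)-z(t)\|$ exists.*

*Proof.* For large $t$, put $h:=\frac12\|y-z\|^2$ and $J:=t\dot h+(\alpha-1)h$. By Lemma 2.2, $J$ is bounded. By (3.3) and convexity,
$$\dot J+tG(t,y)\le tG(t,z)+t\|\dot y-\dot z\|^2+\|y-z\|\,\|tr-t\ddot z-\alpha\dot z\| .$$
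The right side is integrable, again by Lemma 2.2. Hence $tG(t,y)$ is integrable and $J$ has a finite limit. Since $(t^{\alpha-1}h)'=t^{\alpha-2}J$, the function $h$ has a finite limit too. ∎

**Theorem 3.1.** *Assume $(H_{\rm def})$, and let $x$ be a bounded trajectory of (1.2).*

*(i) Let $0<\gamma\le2$. If $\gamma<\gamma_*$ or $\alpha\ge3$, then*
$$\Delta(t)+\|\dot x(t)\|^2=O(t^{-\gamma}),\qquad f(x(t))-\min f\le2\kappa\mu(t)+O(t^{-\gamma}).$$

*(ii) If $\alpha>\alpha_*$, then*
$$\int_{t_0}^\infty t\big(\Delta(t)+\|\dot x(t)\|^2\big)dt<\infty,\qquad\Delta(t)+\|\dot x(t)\|^2=o(t^{-2}),$$
$$f(x(t))-\min f\le2\kappa\mu(t)+o(t^{-2}).$$

*Proof.* By (3.1) and (3.4), it is enough to prove the corresponding estimates for $E$.

(i) We first show, for parameters as in (3.5), that
$$E=O(t^{-\gamma_0})\ \text{ and }\ \alpha\ge\rho+\frac\gamma2\quad\Longrightarrow\quad E=O(t^{-\gamma}).\tag{3.13}$$
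Choose $B\ge1$ with $E\le Bt^{-\gamma_0}$ on $[t_1,\infty)$. Take $T$, $\varepsilon$ and the multipliers from Lemma 3.3. Enlarge $T$ so that $\int_T^\infty\varepsilon\,d\tau/\tau\le1/6$. For $c\ge1$ let
$$b_c(\tau):=\min\{c\,\tau^{-\gamma},B\tau^{-\gamma_0}\}\in I(\tau).$$
The map $(c,\tau)\mapsto(Q,k,\theta)(\tau,b_c(\tau))$ is bounded and definable. By Lemma 2.1(4), its variation in $\tau$ on $[T,\infty)$ is bounded independently of $c$.

Suppose that $\tau^\gamma E(\tau)$ reaches a value $c>\max\{1,T^\gamma E(T)\}$ after time $T$, and let $T_c$ be the first such time. Then $E\le b_c$ on $[T,T_c]$. Lemma 3.4 on this interval gives
$$c\le T^\gamma E(T)+\frac c2+C'\sqrt c,$$
with $C'$ independent of $c$. This is impossible for large $c$, which proves (3.13).

Increasing $\gamma$ slightly if necessary, we may assume that it is rational. If $\gamma\le2\alpha/3$, which includes the case $\alpha\ge3$, apply (3.13) with $\gamma_0=\sigma=0$.

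Otherwise $\gamma<\alpha-p/2$. Choose a rational $p'>p$ and a positive integer $N$ with
$$\alpha\ge\gamma+\frac{p'}2+\frac\gamma{2N},$$
and put $\gamma_j:=j\gamma/N$. For the pair of exponents $(\gamma_j,\gamma_{j+1})$ and the second choice in (3.5),
$$\rho+\frac{\gamma_{j+1}}2=\gamma_{j+1}+\frac{p'}2+\frac\gamma{2N}\le\alpha .$$
Since $E$ is bounded, $N$ applications of (3.13) give $E=O(t^{-\gamma})$.

(ii) By the proof of (i), $E\le Bt^{-2}$ for some $B\ge1$. Take $\gamma_0=\gamma=2$. The choices in (3.5) give $\rho=2$ and $\rho=1+p'/2$. Since $\alpha>\alpha_*$, we can arrange that $\alpha>1+\rho$.

Apply Lemma 3.2 with $b=Bt^{-2}$. It gives $\theta=0$ and bounded definable maps $Q$ and $k$, whose variations on $[s,\infty)$ tend to $0$ as $s\to\infty$. Lemma 3.4 with $c=B$ then yields
$$t^2E(t)+(\alpha-1-\rho)\int_s^t\tau\|\dot y\|^2d\tau\le s^2E(s)+\delta(s)\qquad(t\ge s),$$
where $\delta(s)\to0$. It follows that $\int^\infty t\|\dot y\|^2dt<\infty$. It also follows that $\limsup t^2E\le\liminf t^2E$, so $t^2E$ has a limit.

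Lemma 3.5 with $z=0$ gives $\int^\infty tG(t,y)\,dt<\infty$. Thus $\int^\infty tE\,dt<\infty$, and the limit of $t^2E$ must be $0$. ∎

**Corollary 3.1.** *In the setting of Theorem 3.1, $f(x(t))-\min f$ is $O(t^{-2})$ if $\mu(t)=O(t^{-2})$ and $\alpha\ge3$. It is $o(t^{-2})$ if $\mu(t)=o(t^{-2})$ and $\alpha>3$.*

### 3.3 Convergence of trajectories

**Theorem 3.2.** *Assume $(H_{\rm def})$ and $\alpha>\alpha_*$. Then every bounded trajectory of (1.2) converges to a point of $S$. If $S$ is bounded, every trajectory does.*

*Proof.* Let $\Omega$ be the set of cluster points of $y$. It is nonempty and compact. For $\zeta\in\Omega$ and $\delta>0$, consider the definable function
$$m_{\zeta,\delta}(t):=\min_{\|\xi-\zeta\|\le\delta}G(t,\xi).$$
We claim that some $\zeta\in\Omega$ satisfies
$$\int^\infty t\,m_{\zeta,\delta}(t)\,dt<\infty\qquad\text{for every }\delta>0.\tag{3.14}$$

Suppose not. Then $\Omega$ is covered by finitely many open balls, with centers $\zeta_j$ and radii $\delta_j$, for each of which the integral diverges. For large $t$ the point $y(t)$ lies in their union, so
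$$G(t,y(t))\ge\min_jm_{\zeta_j,\delta_j}(t).$$
By Lemma 2.1(2), one index attains this minimum for all large $t$. Hence $\int^\infty tG(t,y)\,dt=\infty$, contrary to the proof of Theorem 3.1(ii). This proves the claim.

Fix $\zeta$ as in (3.14) and let $\delta>0$. Select a definable curve $z$ with $\|z(t)-\zeta\|\le\delta$ and $G(t,z(t))=m_{\zeta,\delta}(t)$. By Lemma 3.5, $\|y(t)-z(t)\|$ has a limit. This limit is at most $\delta$, because $\zeta$ is a cluster point of $y$. Therefore $\limsup\|y(t)-\zeta\|\le2\delta$.

As $\delta$ is arbitrary, $y(t)\to\zeta$. The bounded definable curve $\bar x$ also converges, so $x$ converges. By Theorem 3.1 its limit lies in $S$. The last assertion follows from Proposition 2.1. ∎

**Remark 3.1.** Under $(H_1)$ we have $t^2\mu(t)\to0$, and trajectories are bounded for $\alpha\ge3$ (see Theorem 5.1). For definable data, the two theorems above therefore contain [19, Theorems 3.1 and 3.2]. They also cover, for example, $\mu=1/t$ with $\alpha>5/2$ and $\mu=1/\ln t$ with $\alpha>2$.

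**Remark 3.2.** A slow schedule can select the limit. Take
$$\tilde f(x,\mu)=\sqrt{(x-1)^2+\mu^2}+\sqrt{(x+1)^2+\mu^2},$$
so that $S=[-1,1]$. This function is even in $x$, and $\partial_x^2\tilde f\ge c\mu^2$ on bounded sets for some $c>0$. If $0\in\mathcal C$, then $\Delta\ge c\mu^2x^2/2$. When $\alpha>\alpha_*$ and $\int^\infty t\mu^2dt=\infty$, the estimate $\int^\infty t\Delta\,dt<\infty$ forces the limit of every trajectory to be $0$.

## 4 Convergence under perturbations

**Theorem 4.1.** *Theorems 3.1 and 3.2 hold for the trajectories of (2.2). The perturbation $g$ need not be definable.*

*Proof.* Section 3 uses the differential equation only through Proposition 2.1 and (3.3). Proposition 2.1 was proved for (2.2). Equation (3.3) holds with $r=g-\ddot{\bar x}-\frac\alpha t\dot{\bar x}$, and $t\|r\|$ is still integrable. ∎

## 5 Examples and sharpness

Let $\psi(v)$ equal $0$ for $v\le0$, $v^2/2$ for $0\le v\le1$, and $v-1/2$ for $v\ge1$. Put $\psi_\mu(v):=\mu\psi(v/\mu)$. This is a smoothing function of $[v]_+$, with $0\le\psi_\mu'\le1$ and $-\frac12\le\partial_\mu\psi_\mu\le0$.

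### 5.1 Definable smoothing functions

**Example 5.1 (the exponent and the damping threshold).** Let $f(x)=|x|$, and let $\tilde f(x,\mu)=\phi_\mu(x):=\psi_\mu(x)+\psi_\mu(-x)$ be the Huber function. Take $\mu(t)=t^{-p}$ with $p>0$. We claim that, for every $\alpha>0$ and every nonzero trajectory of (1.2),
$$\limsup_{t\to\infty}t^{\gamma_*}\Delta(t)>0 .$$
In particular, $\Delta$ is not $o(t^{-2})$ when $\alpha\le\alpha_*$.

*Proof.* Write $\gamma=\gamma_*$ and $\rho=\min\{\gamma,(\gamma+p)/2\}$, so that $\rho+\gamma/2=\alpha$. Here $\Delta=\phi_\mu(x)$, and $E:=\frac12\dot x^2+\Delta$ is positive by uniqueness.

The Huber function satisfies $\phi_\mu=x\phi_\mu'+\mu\,\partial_\mu\phi_\mu$ and $\frac12x\phi_\mu'\le\phi_\mu\le x\phi_\mu'$. Hence
$$(t^\gamma E)'=t^{\gamma-1}\big[-\rho\dot x^2+\gamma\phi_\mu+p(x\phi_\mu'-\phi_\mu)\big]\ge\rho\,t^{\gamma-1}(x\phi_\mu'-\dot x^2).$$
It follows that the function
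$$\mathcal L:=t^\gamma E+\rho\Big(t^{\gamma-1}x\dot x+\frac{\alpha+1-\gamma}2\,t^{\gamma-2}x^2\Big)$$
satisfies $\dot{\mathcal L}\ge-Ct^{\gamma-3}x^2$.

Suppose that $\Delta=o(t^{-\gamma})$. Then $x\to0$, and $x^2\le2\Delta$ for large $t$. So $\mathcal L=(1+O(1/t))\,t^\gamma E>0$ and $\dot{\mathcal L}\ge-C't^{-3}\mathcal L$ for large $t$. This gives $\liminf t^\gamma E>0$.

Consequently $|\dot x|\ge ct^{-\gamma/2}$ eventually, for some $c>0$. Then $|x(t+1)-x(t)|\ge c(t+1)^{-\gamma/2}$. This contradicts $|x|\le\sqrt{2\Delta}=o(t^{-\gamma/2})$. ∎

**Example 5.2 (the term of order $\mu$).** Let $f(x)=|x|$, $\tilde f(x,\mu)=\phi_\mu(x-\mu)$ and $\alpha>\alpha_*$. Let $\mu$ be a definable schedule that is not $o(t^{-2})$. Then $t^2\mu$ has a limit in $(0,\infty]$. With $\mathcal C$ large, Theorem 3.1 gives
$$\Delta=\mu\,\phi_1(x/\mu-1)=o(\mu).$$
Hence $f(x(t))\sim\mu(t)$ along every trajectory. So, among definable schedules, neither condition on $\mu$ in Corollary 3.1 can be weakened.

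**Example 5.3 (boundedness).** Let $f(x)=[-x]_+$, $\tilde f(x,\mu)=\frac12(\sqrt{x^2+\mu^2}-x)$ and $\mu=1/t$. Then
$$\big(t\dot x+(\alpha-1)x\big)'=-t\,\partial_x\tilde f\ge\frac{t\mu^2}{4(x^2+\mu^2)} .$$
If $x$ were bounded, the right side would be at least $c/t$ for some $c>0$. Then $t\dot x\to\infty$, which is absurd. So no trajectory is bounded, and boundedness cannot be omitted from Theorem 3.2.

### 5.2 General smoothing functions

**Theorem 5.1.** *Let $\alpha\ge3$ and let $\mu$ be any schedule. The following are equivalent.*

*(a) $(H_1)$ holds.*

*(b) For all $\mathcal H$, $f$ and $\tilde f$, every trajectory of (1.2) satisfies $f(x(t))-\min f=O(t^{-2})$.*

*(c) For all $\mathcal H$, $f$ and $\tilde f$, every trajectory of (1.2) converges weakly to a minimizer.*

*If $(H_1)$ fails, then (c) fails already for a bounded trajectory with $\mathcal H=\mathbb R$ and $f(x)=[|x|-2]_+$.*

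*Proof.* **Step 1: sufficiency.** The implication (a)⇒(b) is [19, Theorem 3.1]. For $\alpha>3$, (a)⇒(c) is [19, Theorem 3.2].

For $\alpha=3$ we use the argument of Jang and Ryu [13]. Given $z\in S$, let
$$\mathcal E_z:=t^2\big(\tilde f(x,\mu)-\min f+\kappa\mu\big)+\tfrac12\|2(x-z)+t\dot x\|^2\ge0 .$$
Convexity and (2.1) give $\dot{\mathcal E}_z\le4\kappa t\mu$, so $\mathcal E_z$ converges. Then $(t^2(x-z))'=O(t)$, so $x$ is bounded.

For $z_1,z_2\in S$, put $d:=\|x-z_1\|^2-\|x-z_2\|^2$. Then $t\dot d+2d=\mathcal E_{z_1}-\mathcal E_{z_2}$ converges, and hence so do $d$ and $\langle x,z_1-z_2\rangle$. All weak cluster points of $x$ lie in $S$ by (b), so there is only one.

**Step 2: tilted smoothing functions.** From now on, assume that $(H_1)$ fails. Call $\beta\in C^1(0,\infty)$ a *tilt* if $|\beta(\nu)|\le\nu/2$, $|\beta'|\le1$, and $\beta=0$ on $[1,\infty)$. For a tilt $\beta$, put
$$\Phi_\beta(\xi,\nu):=-\beta(\nu)\xi+\psi_\nu(v_+)+\psi_\nu(v_-),\qquad v_\pm:=\pm\xi-2+\beta(\nu)\xi .$$
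This function is convex and $1$-Lipschitz in $\xi$, and $\partial_\xi\Phi_\beta$ is $3/\nu$-Lipschitz.

The part of $\partial_\nu\Phi_\beta$ that involves $\beta'$ is $\beta'\xi\,(\psi_\nu'(v_+)+\psi_\nu'(v_-)-1)$. It vanishes if $\nu\ge1$ or $|\xi|\ge6$, so $|\partial_\nu\Phi_\beta|\le7$. Thus $\Phi_\beta$ is a smoothing function of $[|\xi|-2]_+$. It equals $-\beta(\nu)\xi$ for $|\xi|\le4/3$.

For any $M>0$ and $\nu_0\in(0,1]$, there is a tilt $\beta\ge0$ with compact support in $(0,\nu_0)$ and
$$\int_{t_0}^\infty t\,\beta(\mu(t))\,dt=M.\tag{5.1}$$
Indeed, take $\beta(\nu)=\frac\nu2\chi(\ln\nu)$, where $\chi$ is a $C^1$ cutoff with compact support in $(-\infty,\ln\nu_0)$, $0\le\chi\le1$ and $|\chi'|\le1$. The integral is finite. Since $(H_1)$ fails, it becomes arbitrarily large as the plateau of $\chi$ is extended to the left. Scaling $\beta$ down then gives (5.1).

Finally, suppose that $\ddot\xi+\frac\alpha t\dot\xi=P(t)$ with zero initial data. Then $u:=\xi+\frac t{\alpha-1}\dot\xi$ satisfies
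$$u(t)=\frac1{\alpha-1}\int_{t_0}^t\tau P\,d\tau,\qquad\xi(t)=\mathcal Au(t):=\frac{\alpha-1}{t^{\alpha-1}}\int_{t_0}^t\tau^{\alpha-2}u\,d\tau.\tag{5.2}$$
The operator $\mathcal A$ is positive, satisfies $\mathcal A1\le1$, and preserves limits at infinity.

**Step 3: failure of (c).** We construct tilts $\beta_j\ge0$ and times $t_0=\tau_0<\tau_1<\cdots$. Let $u$ be given by (5.2) with $P=\sum_j(-1)^{j+1}\beta_j\circ\mu$.

Given $\tau_{j-1}$, choose $\beta_j$ by (5.1), with $M=\alpha-1$ and $\nu_0=\min\{1,\mu(\tau_{j-1})\}$. This term moves $u$ monotonically from $0$ to $1$ if $j$ is odd, and from $1$ to $0$ if $j$ is even. Then choose $\tau_j\ge\tau_{j-1}+1$ so large that $\mu(\tau_j)$ lies below the support of $\beta_j$ and $|\mathcal Au(\tau_j)-u(\tau_j)|\le1/4$. Later terms do not change $u$ on $[t_0,\tau_j]$.

The supports of the $\beta_j$ are disjoint and accumulate only at $0$. So $\beta:=\sum_j(-1)^{j+1}\beta_j$ is a tilt. The function $x:=\mathcal Au$ takes values in $[0,1]$, and hence solves (1.2) with $\tilde f=\Phi_\beta$. The values $x(\tau_j)$ are alternately at least $3/4$ and at most $1/4$, so $x$ does not converge.

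**Step 4: failure of (b).** For $j\ge1$ let $\lambda_j:=2^{-j}j^{-2}$, and choose a new tilt $\beta_j\ge0$ by (5.1) with $M=(\alpha-1)/\lambda_j$. The function
$$u_j(t):=\frac{\lambda_j}{\alpha-1}\int_{t_0}^t\tau\beta_j(\mu(\tau))\,d\tau$$
increases from $0$ to $1$. Choose $T_j\ge j$ so large that
$$\mathcal Au_j(T_j)\ge\frac34,\qquad\epsilon_j:=\frac{\alpha-1}{2\lambda_jT_j^2}\le1 .$$
On $\mathcal H=\ell^2$ define
$$\tilde f(x,\nu):=\sum_j2^{-j}\Big(\Phi_{\beta_j}(x_j/j,\nu)+\epsilon_j\psi_\nu(x_j/j)\Big).$$
The bounds in Step 2 are uniform in $j$, so the series may be differentiated term by term. Thus $\tilde f$ is a smoothing function of
$$f(x)=\sum_j2^{-j}\big([|x_j/j|-2]_++\epsilon_j[x_j/j]_+\big),$$
and $\min f=f(0)=0$.

Consider the trajectory with zero initial data. As long as $|\xi|<4/3$, the scaled coordinate $\xi=x_j/j$ satisfies (5.2) with
$$P=\lambda_j\big(\beta_j(\mu)-\epsilon_j\psi_\mu'(\xi)\big).$$
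Up to time $T_j$ this gives $u_j-\frac14\le u\le u_j$, and hence $-\frac14\le\xi\le1$. By continuity these bounds hold on all of $[t_0,T_j]$, and $\xi(T_j)\ge\frac12$. Therefore
$$T_j^2f(x(T_j))\ge T_j^2\,2^{-j}\frac{\epsilon_j}2=\frac{(\alpha-1)j^2}4\to\infty .$$
So (b) fails. ∎

## 6 Conclusions

For arbitrary smoothing functions, $(H_1)$ is exactly the condition under which (1.2) is guaranteed to converge and to have the rate $O(t^{-2})$. For definable data on $\mathbb R^n$ it can be dropped. Once $\alpha>\min\{3,2+p/2\}$, bounded trajectories converge and solve the smoothed problem with error $o(t^{-2})$, also under perturbations. The threshold is sharp for this rate, and the remaining error of order $\mu(t)$ in the original objective cannot be avoided.

We have not settled whether bounded trajectories converge at $\alpha=\alpha_*$ when $(H_1)$ fails. Our estimates do not cover unbounded trajectories or discrete algorithms.
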